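\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}[1]{\mathcal{P}(#1)}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\spt}[1]{\mathrm{spt}(#1)}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}

\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Converse theorems for the quadratic optimal transportation problem with a quasi-analytic cost function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

\subsection{Introduction}
In the quadratic optimal transportation problem (QOT), a transport plan pays a cost for every pair of its points.
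\begin{Prbm*}[QOT]
\[
V(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\iint c\,d\pi d\pi .
\]
\end{Prbm*}
This problem contains the Gromov--Wasserstein problem and is not convex in general. Jeong \cite{Jeong} recovered two parts of the classical theory under positivity assumptions on a symmetric cost. First, suppose that $c$ is \emph{positive semi-definite}, meaning that $\iint c\,d\rho d\rho\ge0$ for all signed measures $\rho$ with zero marginals. Then a plan $\pi$ is optimal exactly when it is cyclically monotone for $c_\pi=\int c(\cdot,\zbar)d\pi(\zbar)$ \cite[Lemma 3.4, Proposition 3.8]{Jeong}. Second, suppose that $c$ is \emph{squared}, meaning that $c(z,\zbar)=\int S(z,w)S(\zbar,w)d\omega(w)$, and that $S$ is continuous. Then \cite[Theorem 4.2]{Jeong} gives a formula of the form
\begin{equation}\label{eqn: dual}
\sqrt{V(\mu,\nu)}=\sup_{(\phi,\psi)\in\Phi}\left(\int\phi\,d\mu+\int\psi\,d\nu\right),
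\end{equation}
in which $\Phi$ can be taken independent of the marginals.

In this paper we ask how far these assumptions can be weakened. We fix a symmetric cost on a product of convex bodies and vary only the marginals. The difficulty is that monotone plans usually have thin supports, so they need not detect the negative directions of $c$. The answer turns out to depend on whether $c$ is quasi-analytic. Real analytic costs are the main example.

\begin{Thm*}[Duality, rough statement]
Let $c$ be quasi-analytic, with $V\ge0$. If $c$ is not squared, then every dual problem of the form \eqref{eqn: dual} that satisfies weak duality has a gap on an open dense set of marginals.
\end{Thm*}

For the characterization of solutions there is room for exactly one negative direction.

\begin{Thm*}[Monotonicity, rough statement]
Let $c$ be quasi-analytic, and suppose that $D^2_{xy}c_\sigma$ has rank at least two somewhere, for some signed measure $\sigma$. Then exactly one of the following holds.
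\begin{enumerate}
\item The total cost is quasi-convex on every $\Pi(\mu,\nu)$, it has at most one negative square on the measures with zero marginals, and $c_\pi$-cyclical monotonicity implies optimality for an open dense set of marginals.
\item For a non-empty open set of marginals, QOT has a local minimizer which is not optimal.
\end{enumerate}
\end{Thm*}

Among the Denjoy--Carleman classes, quasi-analyticity is the exact threshold for both results.

\begin{Thm*}[Sharpness, rough statement]
Every non-quasi-analytic Denjoy--Carleman class of moderate growth contains a cost with at most three positive squares and infinitely many negative squares, for which \eqref{eqn: dual} and the characterization by monotonicity hold for all marginals.
\end{Thm*}

The precise statements are Theorems \ref{thm: duality}, \ref{thm: mono} and \ref{thm: sharp}. The rank assumption in the second one cannot be dropped (Example \ref{ex: 1d}). We do not classify the costs that violate it.

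Wang and Zhang \cite{WZ1,WZ2} use positive definite kernels to make QOT convex and to solve it explicitly. They remark that duality is not generally available otherwise. Vayer \cite{Vayer} discusses the monotonicity of optimal Gromov--Wasserstein plans and notes that the converse fails. We do not know of an earlier result showing that a positivity assumption on a fixed cost is necessary.

Without marginal constraints, positive definiteness is tied to the convexity of the energy, and a kernel is conditionally positive definite on the support of any minimizer; see Bilyk, Matzke and Vlasiuk \cite{BMV}. Section \ref{sec: dual} uses the same second variation. That a quasi-convex quadratic function on a solid convex set has at most one negative square goes back to Martos \cite{Martos} and to Cottle and Ferland \cite{CF,Ferland}, and the easy direction of our second theorem follows their reasoning. Our main work is the other direction. We hide a negative direction of $c$ in a family of small rectangles, and we place the rectangles so that together they lie in the support of a single $c_\pi$-cyclically monotone plan.

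Section \ref{sec: qOT} sets up the problem and the quasi-analytic tools. Section \ref{sec: dual} treats duality, Section \ref{sec: mono} treats monotonicity, and Section \ref{sec: sharp} contains the non-quasi-analytic example. The appendices state the classical results that we use and prove Lemma \ref{lem: approx}.

\subsection{Notations}
$X\subset\R^n$ and $Y\subset\R^m$ are convex bodies, that is, compact convex sets with non-empty interior. We put $Z=X\times Y$, $d=n+m$ and $z=(x,y)$. A \emph{row} is a set $X\times\{y\}$ and a \emph{column} is a set $\{x\}\times Y$. The cost $c:Z\times Z\to\R$ is smooth and symmetric. (Symmetrizing a cost does not change the total cost.) For signed measures $\rho,\sigma$ on $Z$ we write
\[
c_\sigma(z)=\int c(z,\zbar)\,d\sigma(\zbar),\qquad Q(\rho,\sigma)=\int c_\sigma\,d\rho,\qquad Q(\rho)=Q(\rho,\rho).
\]
$\Sigma$ is the space of signed measures with zero marginals. The number of negative (positive) squares of $Q$ on a space is the supremum of the dimensions of the subspaces on which $Q$ is negative (positive) definite.

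A function on $Z$ is \emph{separable} if it has the form $\phi(x)+\psi(y)$. For a smooth $h$, this means $D^2_{xy}h\equiv0$. We also put
\[
\Delta h(z,z')=h(x,y)+h(x',y')-h(x,y')-h(x',y).
\]
Sets of measures carry the weak topology. In the theorems, the marginals $(\mu,\nu)$ range over $\Prob{X}\times\Prob{Y}$. In Section \ref{sec: mono} we also use non-zero positive measures of equal mass, which can always be normalized because $Q$ is homogeneous.

\section{Quadratic transportation problem with a quasi-analytic cost}\label{sec: qOT}

\subsection{Solutions and monotone plans}
A \emph{solution} is a minimizer of $Q$ on the compact convex set $\Pi(\mu,\nu)$ of plans with marginals $\mu,\nu$. A plan $\pi$ is \emph{monotone} if $\spt{\pi}$ is $c_\pi$-cyclically monotone. By Lemma \ref{lem: OT}, this is equivalent to
\begin{equation}\label{eqn: first order}
Q(\pi,\pi'-\pi)\ge0\quad\text{for all }\pi'\in\Pi(\mu,\nu).
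\end{equation}
Hence every local minimizer is monotone.

We will use the following standard facts. If $\pi_k\to\pi$, then $c_{\pi_k}\to c_\pi$ uniformly and $Q(\pi_k)\to Q(\pi)$. If $(\mu_k,\nu_k)\to(\mu,\nu)$, then every limit point of plans $\pi_k\in\Pi(\mu_k,\nu_k)$ lies in $\Pi(\mu,\nu)$. Conversely, every $\pi\in\Pi(\mu,\nu)$ is a limit of such plans, as one sees by gluing $\pi$ to $W_1$-optimal couplings of $\mu,\mu_k$ and of $\nu,\nu_k$. Therefore $V$ is continuous, and limits of solutions are solutions.

\subsection{Quasi-analytic classes}

\begin{Def}\label{def: class}
A \emph{weight} is a sequence $M=(M_k)_{k\ge0}$ such that $M_0=1$, the sequence $M_k/k!$ is non-decreasing and log-convex, and $M_{j+k}\le C^{j+k}M_jM_k$ for some $C$ (moderate growth). For a convex body $K$, the Denjoy--Carleman class $C^M(K)$ consists of the smooth functions $h$ on $K$ such that, for some $C$ and $R$,
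\[
|\partial^\alpha h|\le CR^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha.
\]
The weight is \emph{quasi-analytic} if $\sum_k M_k/M_{k+1}=\infty$.
\end{Def}

The weight $M_k=k!$ is quasi-analytic and gives the real analytic functions. The Gevrey weights $M_k=k!^s$, $s>1$, are not quasi-analytic. Each class is an algebra, and it is closed under differentiation and affine substitutions. If $M$ is quasi-analytic, a non-zero function of the class has a non-zero Taylor series at every point (Lemma \ref{lem: DC}), so its zero set is nowhere dense.

\emph{Until the end of Section \ref{sec: mono}, $M$ is a quasi-analytic weight and $c\in C^M(Z\times Z)$.} Every $c_\sigma$ then belongs to $C^M(Z)$. A subset of $Z$ is a \emph{set of uniqueness} if no non-zero function in $C^M(Z)$ vanishes on it.

\begin{Lem}\label{lem: lacunary}
Let $z_k$ converge to an interior point $z_*$ of $Z$. Suppose that, in some linear coordinates, $z_k-z_*=u_k=(u_{k,1},\dots,u_{k,d})$ has no zero entry and
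\[
\log|u_{k,i+1}|\,/\,\log|u_{k,i}|\to\infty\qquad(1\le i<d).
\]
Then every subsequence of $(z_k)$ is a set of uniqueness.
\end{Lem}
\begin{proof}
We show by induction on $d$ that a non-zero $C^M$ function $h$ on a cube around $u=0$ satisfies $|h(u_k)|\ge|u_{k,d}|^N$ for some $N$ and all large $k$. By quasi-analyticity there is a least $p$ such that $h_1=\partial_d^ph(\cdot,0)/p!$ is not identically zero. Taylor's formula in the last variable gives
\[
h(u)=u_d^{\,p}\big(h_1(u_1,\dots,u_{d-1})+O(|u_d|)\big).
\]
Along the sequence, $|h_1|\ge|u_{k,d}|^{1/2}$ for large $k$. Indeed, $h_1$ is a non-zero constant if $d=1$, and otherwise $|h_1|\ge|u_{k,d-1}|^{N'}$ by induction. So $N=p+1$ works.
\end{proof}

\begin{Lem}\label{lem: marginals}
There is a dense set $\mathcal L\subset\Prob{X}\times\Prob{Y}$ such that the support of every plan with marginals in $\mathcal L$ is a set of uniqueness.
\end{Lem}
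\begin{proof}
Let $r_j=2^{-j!}$ and $j_0\ge2$. For $1\le i\le d$, let $E_i$ be the set of sums $\sum\epsilon_jr_j$ with $\epsilon_j\in\{0,1\}$, taken over $j\ge j_0$ with $j\equiv i\pmod d$. Give $E_i$ the coin-tossing measure, which has no atoms. Let $\mu_0$ be the product of the first $n$ of these measures and $\nu_0$ the product of the last $m$. Let $\mathcal L$ consist of the pairs $(\mu,\nu)$, supported in the interiors of $X$ and $Y$, such that for some $j_0$ the measures $\mu$ and $\nu$ are finite convex combinations of translates of $\mu_0$ and $\nu_0$ respectively. Since $j_0$ may be large, $\mathcal L$ is dense.

A plan $\pi$ with such marginals charges some translate $E$ of $\prod_iE_i$, and it charges no hyperplane on which a coordinate is constant. So a point $z_*\in\spt{\pi\lfloor_E}$ is a limit of points $z_k\in\spt{\pi\lfloor_E}$ that differ from $z_*$ in every coordinate. The $i$-th coordinate of $z_k-z_*$ has modulus between $r_j/2$ and $2r_j$ for some $j=j(k,i)\equiv i\pmod d$. These $d$ indices are distinct and tend to infinity with $k$. Along a subsequence their order is fixed, and Lemma \ref{lem: lacunary} applies after a permutation of the coordinates.
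\end{proof}

Let $\mathcal D$ be the linear span of the signed measures and of the functionals $h\mapsto\partial^\alpha h(z)$. The formulas $c_\sigma(z)=\sigma(c(z,\cdot))$ and $Q(\rho,\sigma)=\rho(c_\sigma)$ make sense on $\mathcal D$. The next lemma is proved in Appendix \ref{sec: proof lem}.

\begin{Lem}\label{lem: approx}
Let $\mathcal F\subset\mathcal D$ and $\rho\in\mathcal D$. Suppose that $\rho$ annihilates every $h\in C^M(Z)$ that is annihilated by $\mathcal F$. Then there are $\rho_k\in\mathrm{span}\,\mathcal F$ such that $Q(\rho_k)\to Q(\rho)$ and $c_{\rho_k}\to c_\rho$ in $C^2(Z)$.
\end{Lem}

\section{Duality only for the squared costs}\label{sec: dual}
A continuous cost is squared if and only if $Q\ge0$ on all signed measures. Indeed, a squared cost has $Q\ge0$ on finitely supported measures, and hence on all measures. Conversely, Mercer's expansion $c=\sum_{k\ge1}e_k\otimes e_k$ gives the square root $S(z,k)=2^{k/2}e_k(z)$ with $\omega(\{k\})=2^{-k}$.

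Assume $V\ge0$. We call a pair of bounded Borel functions $(\phi,\psi)$ \emph{admissible} if it satisfies weak duality, that is, $\int\phi\,d\mu+\int\psi\,d\nu\le\sqrt{V(\mu,\nu)}$ for all marginals. By homogeneity, this says that
\begin{equation}\label{eqn: admissible}
\int(\phi(x)+\psi(y))\,d\tau\le\sqrt{Q(\tau)}\quad\text{for every positive measure }\tau\text{ on }Z.
\end{equation}
Let $D(\mu,\nu)$ be the supremum of $\int\phi\,d\mu+\int\psi\,d\nu$ over all admissible pairs. This is the best possible dual problem of the form \eqref{eqn: dual}.

The following lemma needs no quasi-analyticity. Its choice of potentials is the one suggested by \cite[Remark 4.4]{Jeong}.

\begin{Lem}\label{lem: two solutions}
Suppose that $Q\ge0$ on the linear span of any two solutions, with possibly different marginals. Then $D=\sqrt V$, and the supremum is attained.
\end{Lem}
\begin{proof}
Let $\pi$ be a solution for $(\mu,\nu)$. If $Q(\pi)=0$, take $\phi=\psi=0$. Otherwise, by \eqref{eqn: first order}, $\pi$ is optimal for the classical cost $c_\pi/\sqrt{Q(\pi)}$, and we take the potentials $(\phi,\psi)$ of Lemma \ref{lem: OT}. If $\pi'$ is a solution for $(\mu',\nu')$, the Cauchy--Schwarz inequality gives
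\[
\int\phi\,d\mu'+\int\psi\,d\nu'\le\frac{Q(\pi,\pi')}{\sqrt{Q(\pi)}}\le\sqrt{Q(\pi')},
\]
with equality throughout when $\pi'=\pi$.
\end{proof}

\begin{Thm}\label{thm: duality}
Let $M$ be quasi-analytic, let $c\in C^M(Z\times Z)$ be symmetric, and assume $V\ge0$. If $c$ is squared, then $D=\sqrt V$ for all marginals. If $c$ is not squared, then $D<\sqrt V$ on an open dense set of marginals.
\end{Thm}
\begin{proof}
The first assertion is the duality of \cite{Jeong}, and it also follows from Lemma \ref{lem: two solutions}.

If $c$ is not squared, some signed measure $\rho$ has $Q(\rho)<0$. Let $(\mu,\nu)\in\mathcal L$ and let $\pi$ be a solution. Apply Lemma \ref{lem: approx} to $\mathcal F=\{\delta_z\,|\,z\in\spt{\pi}\}$. We obtain a finitely supported $\sigma$ on $\spt{\pi}$ with $Q(\sigma)<0$. Replacing each point mass by a normalized bump function times $\pi$, and then rescaling, we find a continuous $g$ with $|g|\le\frac12$ and $Q(g\pi)<0$.

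For any $\pi'\in\Pi(\mu',\nu')$, average \eqref{eqn: admissible} over $\tau=(1\pm g)\pi'$. This gives
\[
D(\mu',\nu')\le\frac12\sum_\pm\sqrt{Q((1\pm g)\pi')}\le\sqrt{Q(\pi')+Q(g\pi')}.
\]
When $(\mu',\nu')\to(\mu,\nu)$ we can choose $\pi'\to\pi$. The right hand side then tends to $\sqrt{V(\mu,\nu)+Q(g\pi)}<\sqrt{V(\mu,\nu)}$. Since $V$ is continuous, $D<\sqrt V$ in a neighborhood of each point of the dense set $\mathcal L$.
\end{proof}

\begin{Rmk}\label{rmk: no root}
Define $D'$ like $D$, with $V$ in place of $\sqrt V$. If $Q\ge0$ on the measures of total mass zero, then $Q(\pi')\ge2Q(\pi,\pi')-Q(\pi)$ on $\Prob{Z}$, and the potentials for the classical cost $2c_\pi-Q(\pi)$ give $D'=V$. Otherwise $D'<V$ on an open dense set. To see this, repeat the proof with $\mathcal F=\{\delta_z-\delta_{z'}\,|\,z,z'\in\spt{\pi}\}$, which annihilates only constants. It yields $g$ with $\int g\,d\pi=0$, and then $D'(\mu',\nu')\le Q(\pi')+Q(g'\pi')$ with $g'=g-\int g\,d\pi'$.
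\end{Rmk}

\begin{Ex}
The cost $c=|x-\xbar|^2|y-\ybar|^2$ is positive semi-definite, since $Q(\rho)=4\sum_{i,j}(\int x_iy_j\,d\rho)^2$ on $\Sigma$. But $Q(\delta_z-\delta_{\zbar})=-2c(z,\zbar)$ can be negative. So both $D$ and $D'$ have a gap on an open dense set, and \eqref{eqn: dual} does not extend to positive semi-definite costs.
\end{Ex}

These results concern dual problems that are linear in the marginals and have a fixed admissible set. They do not exclude variational formulas of other shapes, such as the one in \cite{ZGMS}.

\section{Monotonicity and costs with one negative square}\label{sec: mono}
In this section we assume the following rank condition.
\begin{equation}\tag{R}\label{eqn: rank}
D^2_{xy}c_\sigma\text{ has rank at least }2\text{ at some point, for some signed measure }\sigma.
\end{equation}
When $n,m\ge2$, it holds for the Gromov--Wasserstein cost $(|x-\xbar|^2-|y-\ybar|^2)^2$ and for the Gaussian cost $e^{-|z-\zbar|^2}$. In both cases $D^2_{xy}c$ is a non-zero multiple of $(x-\xbar)(y-\ybar)^T$, and two point masses suffice.

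\subsection{A sufficient condition}

\begin{Def}
The cost satisfies the \emph{sign condition} if, whenever $\rho\in\Sigma$ and $Q(\rho)<0$, the function $c_\rho$ is either non-negative on $Z$ or non-positive on $Z$.
\end{Def}

This is an analogue of the positive subdefinite matrices of Martos. It is vacuous for positive semi-definite costs. Let
\[
N=\{z\in Z\,|\,c_\sigma(z)=0\text{ for all }\sigma\in\Sigma\}=\{z\in Z\,|\,c(z,\cdot)\text{ is separable}\}.
\]

\begin{Prop}\label{prop: sufficient}
Assume the sign condition. Then
\begin{enumerate}
\item $Q$ has at most one negative square on $\Sigma$;
\item $Q$ is quasi-convex on every $\Pi(\mu,\nu)$;
\item a monotone plan which is not a solution is supported in $N$.
\end{enumerate}
\end{Prop}
\begin{proof}
(1) A plane in $\Sigma$ on which $Q$ is negative definite would contain some $\rho\ne0$ with $\int_Zc_\rho\,dz=0$. The sign condition would give $c_\rho\equiv0$, and so $Q(\rho)=0$.

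(2) Let $\rho=\pi_1-\pi_0$ and $q(t)=Q(\pi_0+t\rho)$. If the quadratic $q$ exceeds $\max(q(0),q(1))$ somewhere in $[0,1]$, then $Q(\rho)<0$ and $q'(0)>0>q'(1)$. This means $\int c_\rho\,d\pi_0>0>\int c_\rho\,d\pi_1$, which is impossible.

(3) Let $\pi$ be monotone, let $\pi'$ have the same marginals and a lower total cost, and put $\rho=\pi'-\pi$. From $Q(\pi,\rho)\ge0$ and $2Q(\pi,\rho)+Q(\rho)<0$ we get $Q(\rho)<0$ and $Q(\pi',\rho)<0$. Hence $c_\rho\le0$, and $c_\rho=0$ on $\spt{\pi}$. For $\sigma\in\Sigma$ and small $|t|$, we still have $Q(\rho+t\sigma)<0$, and $c_\rho+tc_\sigma$ still takes a negative value. So $c_\rho+tc_\sigma\le0$ for both signs of $t$, which forces $c_\sigma=0$ on $\spt{\pi}$.
\end{proof}

\begin{Ex}\label{ex: lorentz}
Let $K$ be an analytic squared cost, let $a$ be analytic with $a(z)>\sqrt{K(z,z)}$, and put $c=K-a\otimes a$. If $Q(\rho)<0$, then by Cauchy--Schwarz
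\[
|K_\rho(z)|\le\sqrt{K(z,z)}\left(\iint K\,d\rho d\rho\right)^{1/2}<a(z)\left|\int a\,d\rho\right|,
\]
so $c_\rho$ has no zero. For instance, take $n=m\ge2$, $a=C-x\cdot y\ge1$ and $K=\epsilon e^{z\cdot\zbar}$ with $\epsilon$ small. Then $Q$ has exactly one negative square on $\Sigma$ and $N=\emptyset$. So every monotone plan is a solution, although $c$ is not positive semi-definite.
\end{Ex}

\subsection{Traps and block systems}
To prove that the sign condition is necessary, we will construct two wells of different depths.

\begin{Def}
A function $h\in C(Z)$ is a \emph{barrier} for $(\mu,\nu)$ if there are $\pi_\pm\in\Pi(\mu,\nu)$ with $\pm\int h\,d\pi_\pm>0$ and
\[
\max\big(Q(\pi_+),Q(\pi_-)\big)<\min\left\{Q(\pi)\,\Big|\,\pi\in\Pi(\mu,\nu),\ \int h\,d\pi=0\right\}.
\]
A barrier is a \emph{trap} if, in addition, $\int h\,d\pi<0$ for every solution $\pi$.
\end{Def}

\begin{Lem}\label{lem: trap}
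The marginals for which a given $h$ is a barrier form an open set, and the same is true for a trap. Marginals with a trap have a local minimizer which is not a solution.
\end{Lem}
\begin{proof}
By the facts in Section \ref{sec: qOT}, the plans $\pi_\pm$ can be approximated under a perturbation of the marginals, the constrained minimum is lower semi-continuous, and limits of solutions are solutions. This proves openness. For a trap, minimize $Q$ over the plans with $\int h\,d\pi\ge0$. A minimizer has total cost at most $Q(\pi_+)$, so it satisfies $\int h\,d\pi>0$. It is therefore a local minimizer on $\Pi(\mu,\nu)$, and it is not a solution.
\end{proof}

QOT is non-local, so adding mass to a plan changes $c_\pi$ everywhere. The next notion gives enough slack to control this.

\begin{Def}
A \emph{block system} is a finite set $\Gamma=\bigcup_iX_i\times Y_i$ in the interior of $Z$, where the $X_i$ are disjoint, the $Y_i$ are disjoint, and each block $X_i\times Y_i$ is non-empty and lies in a row or a column. It is \emph{strict} for $a\in C(Z)$ if there are functions $\phi$ on $\bigcup X_i$ and $\psi$ on $\bigcup Y_i$ such that $a-\phi-\psi$ is zero on $\Gamma$ and positive on $X_i\times Y_j$ for $i\ne j$. The least of these positive values is the \emph{gap}.
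\end{Def}

A measure on a block system is determined by its marginals. Deleting blocks preserves strictness. Points $z,z'$ in different blocks of a strict system satisfy $\Delta a(z,z')<0$.

\begin{Lem}\label{lem: blocks}
\begin{enumerate}
\item A system which is strict for $a$ is strict for all functions uniformly close to $a$.
\item If $\Delta a(z,z_*)<0$ for all $z$ in a block, and $z_*$ is an interior point, then this block and $\{z_*\}$ form a strict system.
\item Let $\{z_*\}$ be a block of a strict system. There is a neighborhood $U$ of $z_*$ such that the system remains strict when $\{z_*\}$ is replaced by any strict system contained in $U$.
\end{enumerate}
\end{Lem}
\begin{proof}
(1) On a block in a row, absorb the change of $a$ into $\phi$. On any other block, absorb it into $\psi$.

(2) Say the block is $X_0\times\{y_0\}$, and put $g(x)=a(x,y_*)-a(x,y_0)$. The assumption is $g(x_*)<\min_{X_0}g$. Take $\psi(y_0)=0$, take $\psi(y_*)$ strictly between these two numbers, and define $\phi$ by the required equalities.

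(3) Let $\phi,\psi$ be the given potentials and $\kappa$ their gap. Choose $U$ so small that it misses the rows and columns through the other blocks, and that $a$ varies by less than $\kappa/4$ over distances at most $\mathrm{diam}\,U$. Let $\Gamma'\subset U$ be strict, with potentials $\phi',\psi'$. For $(x,y),(x',y')\in\Gamma'$,
\[
\phi'(x')-\phi'(x)\le a(x',y)-a(x,y)<\kappa/4.
\]
After adding a constant to $\phi'$ and subtracting it from $\psi'$, we have $|\phi'-\phi(x_*)|<\kappa/4$. The equalities on $\Gamma'$ then give $|\psi'-\psi(y_*)|<\kappa/2$. Each inequality between $\Gamma'$ and an old block therefore holds with slack at least $\kappa/4$.
\end{proof}

Write $X_i^\theta$ and $Y_i^\theta$ for the open $\theta$-neighborhoods, and $\Gamma^\theta=\bigcup_iX_i^\theta\times Y_i^\theta$.

\begin{Lem}\label{lem: confine}
Let $\pi$ be the only solution for its marginals, and let $\Gamma\supset\spt{\pi}$ be strict for $c_\pi$. The following holds for all small $\theta>0$. If $\tau\ge0$ is concentrated on $\Gamma^\theta$ and has mass less than $\theta$, then every solution for the marginals of $\pi+\tau$ is concentrated on $\Gamma^\theta$.
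\end{Lem}
\begin{proof}
We may assume that there are at least two blocks. Let $\kappa$ be the gap, and extend $\phi,\psi$ to be constant on the disjoint $\theta$-balls around the points where they are defined. Let $\pi'$ be a solution as in the statement. By uniqueness, $\pi'\to\pi$ as $\theta\to0$, uniformly in the choices of $\tau$ and $\pi'$. So for small $\theta$, the function $c_{\pi'}-\phi-\psi$ is less than $\kappa/2$ on $\Gamma^\theta$ and greater than $\kappa/2$ on $X_i^\theta\times Y_j^\theta$ for $i\ne j$.

Let $\tau'$ be the part of $\pi'$ outside $\Gamma^\theta$. The marginals of $\pi'$ give equal masses to $X_i^\theta$ and $Y_i^\theta$, and hence so do those of $\tau'$. Thus some positive measure $\tau''$ on $\Gamma^\theta$ has the same marginals as $\tau'$. If $\tau'\ne0$, then $\int c_{\pi'}\,d\tau''<\int c_{\pi'}\,d\tau'$, which contradicts \eqref{eqn: first order} for $\pi'$.
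\end{proof}

\subsection{Construction of a trap}

\begin{Def}
A finitely supported positive measure $\pi\ne0$ is \emph{expandable} if it is the only solution for its marginals, its support is a block system, and some point $z_*$ can be added as a new block so that the resulting system is strict for $c_\pi$. Such a point $z_*$ is called \emph{free}.
\end{Def}

The free points form an open set, by Lemma \ref{lem: blocks} (3). Also $c_\pi$ is not separable, because $\Delta c_\pi(z,z_*)<0$ for $z\in\spt{\pi}$. By quasi-analyticity, there are free points at which $D^2_{xy}c_\pi\ne0$.

\begin{Lem}\label{lem: sequence}
Let $\pi$ be expandable, and let $z_*$ be a free point with $D^2_{xy}c_\pi(z_*)\ne0$. There is a sequence $z_k\to z_*$, all of whose subsequences are sets of uniqueness, such that $\spt{\pi}\cup\{z_*\}\cup\{z_1\}\cup\dots\cup\{z_k\}$ is strict for $c_\pi$ for every $k$.
\end{Lem}
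\begin{proof}
Choose $(\xi,\eta)\in\R^n\times\R^m$ with $\partial_\xi\partial_\eta c_\pi(z_*)<0$. In a basis of $\R^d$ whose first vector is $(\xi,\eta)$, put $z_k-z_*=(2^{-k},2^{-k^2},\dots,2^{-k^d})$ for large $k$. Lemma \ref{lem: lacunary} applies, and
\[
\Delta c_\pi(z_*,z_k)=4^{-k}\big(\partial_\xi\partial_\eta c_\pi(z_*)+o(1)\big)<0.
\]
So $\{z_*\}\cup\{z_k\}$ is strict by Lemma \ref{lem: blocks} (2). By Lemma \ref{lem: blocks} (3), we can replace the block $\{z_*\}$ by $\{z_*\}\cup\{z_k\}$ repeatedly, with larger and larger $k$. The resulting subsequence has the required properties.
\end{proof}

\begin{Lem}\label{lem: seeds}
Let $z,z'$ lie in a common row or column, and let $0\le t\le1$. Then $t\delta_z+(1-t)\delta_{z'}$ is a limit of expandable measures $\pi$ for which $D^2_{xy}c_\pi$ has rank at least $2$ somewhere.
\end{Lem}
\begin{proof}
We treat a row. For parameters $(t,x_1,x_2,y_0,y_*)\in[0,1]\times X^2\times Y^2$, put
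\[
\pi=t\delta_{(x_1,y_0)}+(1-t)\delta_{(x_2,y_0)},\qquad g(x)=c_\pi(x,y_*)-c_\pi(x,y_0).
\]
The vectors $\nabla g(x_1)$ and $\nabla g(x_2)$ are $C^M$ functions of the parameters. At $t=0$, the derivative of $\nabla g(x_1)$ in $y_*$ is $D^2_{xy}c(x_1,y_*,x_2,y_0)$, which is not identically zero by \eqref{eqn: rank}. The same applies to $\nabla g(x_2)$ at $t=1$. So both vectors are non-zero for a dense set of interior parameters. For such parameters there is an interior point $x_*$ with $g(x_*)<\min(g(x_1),g(x_2))$. By Lemma \ref{lem: blocks} (2), $\spt{\pi}\cup\{(x_*,y_*)\}$ is strict for $c_\pi$. As $\pi$ is the only plan with its marginals, it is expandable.

It remains to raise the rank by a small perturbation. Take $z_*$ and $z_k$ from Lemma \ref{lem: sequence}. By \eqref{eqn: rank} and Lemma \ref{lem: approx}, there is $\sigma=\sum_{k\le L}\sigma_k\delta_{z_k}$ such that some $2\times2$ minor of $D^2_{xy}c_\sigma$ is non-zero at some point. For $\pi_w=\pi+\sum_{k\le L}w_k\delta_{z_k}$, the same minor of $D^2_{xy}c_{\pi_w}$ at the same point is a polynomial in $w$. Its quadratic part is non-zero at $w=(\sigma_k)$. So the minor is non-zero for some arbitrarily small $w$ with positive entries.

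Apply Lemma \ref{lem: confine} with $\Gamma=\spt{\pi_w}$. For small $w$, every solution for the marginals of $\pi_w$ lies on $\Gamma$, and so it equals $\pi_w$. By Lemma \ref{lem: blocks} (1), the point $z_*$ is still free. Hence $\pi_w$ is expandable.
\end{proof}

We come to the main construction. Its rectangles have sides $\xi,\eta$ with $\partial_\xi\partial_\eta c_\pi\approx0$. These are the null directions familiar from the regularity theory of optimal transportation \cite{KM}.

\begin{Prop}\label{prop: main}
Let $\pi$ be expandable, and suppose that $D^2_{xy}c_\pi$ has rank at least $2$ somewhere. If some $\rho\in\Sigma$ satisfies $Q(\rho)<0$ and $Q(\pi,\rho)=0$, then some pair of marginals has a trap.
\end{Prop}
\begin{proof}
\emph{Step 1: infinitesimal rectangles.} Put $a=c_\pi$. A $2\times2$ minor of $D^2_{xy}a$ is a non-zero element of $C^M(Z)$, so the rank is at least $2$ at some free point $z_*$. Choose bases $(\xi_i)$ of $\R^n$ and $(\eta_j)$ of $\R^m$, and write $h_{ij}=\partial_{\xi_i}\partial_{\eta_j}h$. By taking all $\xi_i$ close to one vector and all $\eta_j$ close to another, we can arrange $a_{ij}(z_*)\ne0$ for all $i,j$. Let $U\subset Z$ be a ball around $z_*$ on which no $a_{ij}$ vanishes and the rank is at least $2$. Take the sequence $z_k$ of Lemma \ref{lem: sequence} inside $U$.

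A \emph{type} is one of the finitely many maps
\[
s\mapsto(\xi_i,\ \eta_j+s\eta_{j'})\quad(j\ne j'),\qquad s\mapsto(\xi_i+s\xi_{i'},\ \eta_j)\quad(i\ne i').
\]
Give each $k$ a type $(\xi^k(s),\eta^k(s))$, so that every type occurs infinitely often. Define
\[
\lambda_{k,s}(h)=\partial_{\xi^k(s)}\partial_{\eta^k(s)}h(z_k).
\]
The function $s\mapsto\lambda_{k,s}(a)$ is affine and not constant. Let $s_k^0$ be its zero, and put $\lambda_k=\lambda_{k,s_k^0}$.

Suppose that $h\in C^M(Z)$ is annihilated by all $\lambda_k$. For a type of the first kind, $s_k^0=-a_{ij}(z_k)/a_{ij'}(z_k)$. So $h_{ij}a_{ij'}-h_{ij'}a_{ij}$ vanishes on a subsequence of $(z_k)$, and therefore everywhere. In the same way $h_{ij}a_{i'j}=h_{i'j}a_{ij}$. Thus on $U$ we have $h_{ij}=\alpha a_{ij}$ for a single smooth function $\alpha$.

We claim that $\alpha$ is constant. (This is the classical argument for two proportional closed $2$-forms of rank at least four.) Since $\partial_{\xi_{i'}}h_{ij}=\partial_{\xi_i}h_{i'j}$, and likewise for $a$,
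\[
(\partial_{\xi_{i'}}\alpha)\,a_{ij}=(\partial_{\xi_i}\alpha)\,a_{i'j}.
\]
If $\nabla_x\alpha\ne0$ at some point, all columns of $(a_{ij})$ are multiples of one vector there, contrary to the rank assumption. So $\nabla_x\alpha=0$, and similarly $\nabla_y\alpha=0$.

Now $D^2_{xy}(h-\alpha a)$ vanishes on $U$, and hence on $Z$. So $h-\alpha a$ is separable, and $\int h\,d\rho=\alpha Q(\pi,\rho)=0$. By Lemma \ref{lem: approx}, there is a finite set $I$ such that
\[
G=\big(Q(\lambda_k,\lambda_l)\big)_{k,l\in I}
\]
is not a positive semi-definite matrix. Take $I$ minimal. Then all proper principal minors of $G$ are non-negative, so $\det G<0$. Also $G$ is positive semi-definite on a coordinate hyperplane. Hence $G$ has one negative eigenvalue, with a unit eigenvector $b$, and $G$ is positive definite on $b^\perp$.

\emph{Step 2: finite rectangles.} Let $J=\prod_{k\in I}[s_k^0-\gamma,s_k^0+\gamma]$. For $s\in J$ and $r>0$, write $z_k=(x_k,y_k)$ and put
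\[
\rho_k^s=r^{-2}\big(\delta_{x_k+r\xi^k(s_k)}-\delta_{x_k}\big)\otimes\big(\delta_{y_k+r\eta^k(s_k)}-\delta_{y_k}\big)\in\Sigma .
\]
These are difference quotients for $\lambda_{k,s_k}$. Let $\theta$ be given by Lemma \ref{lem: confine} for $\Gamma=\spt{\pi}\cup\{z_k\,|\,k\in I\}$. We fix $\gamma$ small, and then $r$ small, so that the following hold for all $s\in J$.
\begin{itemize}
\item The matrix $G^s=(Q(\rho_k^s,\rho_l^s))_{k,l\in I}$ satisfies $b^TG^sb<0$ and is positive definite on $b^\perp$.
\item The support of $\rho_k^s$ lies in $Z$, at distance less than $\theta$ from $z_k$.
\item The integral $\int a\,d\rho_k^s$ is non-zero on the two faces $s_k=s_k^0\pm\gamma$, with opposite signs.
\end{itemize}
Define
\[
\pi^s=\pi+\epsilon\sum_{k\in I}|\rho_k^s|,\qquad F_k(s)=Q(\pi^s,\rho_k^s)=\int a\,d\rho_k^s+O(\epsilon).
\]
The map $F:J\to\R^I$ is continuous. Fix $\epsilon>0$ so small that the added mass is less than $\theta$ and that each $F_k$ keeps the strict signs on the two faces. By Lemma \ref{lem: PM}, for every large integer $p$ there is $s^p\in J$ with $F(s^p)=b/p$. Along a subsequence $s^p\to s^\infty$, and $F(s^\infty)=0$.

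\emph{Step 3: the two wells.} By Lemma \ref{lem: confine}, a solution for the marginals of $\pi^s$ is concentrated on $\Gamma^\theta$. It therefore agrees with $\pi$ on the old blocks, and it has one degree of freedom on each rectangle. So the solutions are exactly the plans $\pi^s+\sum_kt_k\rho_k^s$ for which $t$ minimizes
\begin{equation}\label{eqn: cube}
2F(s)\cdot t+t^TG^st,\qquad t\in[-\epsilon,\epsilon]^I.
\end{equation}
Let $s=s^p$ with $p\le\infty$. The function \eqref{eqn: cube} is negative at $t=-\epsilon b$ and non-negative on $b^\perp$, so its minimizers have $b\cdot t\ne0$. Compare $t$ with $-t$. For $p<\infty$ all minimizers have $b\cdot t<0$, while for $p=\infty$ both signs occur.

The measures $\pi^{s^\infty}$ and $\rho_k^{s^\infty}$, $k\in I$, are linearly independent. Choose $h\in C(Z)$ with $\int h\,d\pi^{s^\infty}=0$ and $\int h\,d\rho_k^{s^\infty}=b_k$. For the marginals of $\pi^{s^\infty}$, the integral of $h$ takes both signs on the set of solutions and does not vanish there. By compactness $h$ is a barrier for these marginals. By Lemma \ref{lem: trap}, it is a barrier for the marginals of $\pi^{s^p}$ when $p$ is large.

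Suppose that, for infinitely many $p$, some solution for these marginals had a non-negative integral of $h$. A limit of them would be a solution for $s^\infty$ with both $b\cdot t\le0$ and $b\cdot t\ge0$, which is impossible. So $h$ is a trap for large $p$.
\end{proof}

\subsection{The characterization}

\begin{Thm}\label{thm: mono}
Let $M$ be quasi-analytic, and let $c\in C^M(Z\times Z)$ be symmetric and satisfy \eqref{eqn: rank}. The following are equivalent.
\begin{enumerate}
\item The sign condition holds.
\item $Q$ is quasi-convex on every $\Pi(\mu,\nu)$.
\item For all marginals, every local minimizer is a solution.
\item For a dense set of marginals, every monotone plan is a solution.
\end{enumerate}
If they hold, then $Q$ has at most one negative square on $\Sigma$. Moreover, every monotone plan is a solution for an open dense set of marginals, and for all marginals when $N=\emptyset$. If they fail, then a non-empty open set of marginals has a local minimizer which is not a solution. In particular, this happens for some smooth positive densities.
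\end{Thm}
\begin{proof}
Assume (1). Proposition \ref{prop: sufficient} gives (2), the bound on the negative squares, and the case $N=\emptyset$. By \eqref{eqn: rank} we have $N\ne Z$, so $N$ lies in the zero set of a non-zero function $c_\sigma$. The marginals of the plans supported in $N$ therefore form a closed set disjoint from $\mathcal L$. Its complement is open and dense, which gives (4).

Assume (2). Let $\pi$ be a local minimizer and $\pi'$ a solution, and put $q(t)=Q(\pi+t(\pi'-\pi))$. Then $q\le q(0)$ on $[0,1]$ and $q\ge q(0)$ near $0$. So the polynomial $q$ is constant, which gives (3).

By Lemma \ref{lem: trap}, all remaining assertions follow once we show that a trap exists when (1) fails. Suppose, for a contradiction, that (1) fails and that no marginals have a trap. We first prove the following.

\medskip
\noindent$(*)$ \emph{Let $\pi\ne0$ be a positive measure on at most two points of a row or a column. Then either $Q(\pi,\cdot)=0$ on $\Sigma$, or $Q\ge0$ on $\{\sigma\in\Sigma\,|\,Q(\pi,\sigma)=0\}$.}
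\medskip

Otherwise there are $\sigma,\sigma'\in\Sigma$ with $Q(\sigma)<0$, $Q(\pi,\sigma)=0$ and $Q(\pi,\sigma')\ne0$. Normalize $\pi$, and take $\pi_k\to\pi$ from Lemma \ref{lem: seeds}. Put
\[
\sigma_k=\sigma-\frac{Q(\pi_k,\sigma)}{Q(\pi_k,\sigma')}\,\sigma'.
\]
Then $Q(\pi_k,\sigma_k)=0$, and $Q(\sigma_k)<0$ for large $k$. Proposition \ref{prop: main} gives a trap. This proves $(*)$.

Now take $\rho\in\Sigma$ with $Q(\rho)<0$ such that $c_\rho$ is positive on an open box $X_+\times Y_+$ and negative on an open box $X_-\times Y_-$. It is non-zero somewhere in $X_-\times Y_+$, so it takes both signs on a row or on a column. We treat a row, as the other case is symmetric. There are then an open box $U$ and a point $x'$ such that
\[
c_\rho(x,y)>0>c_\rho(x',y)\quad\text{for all }(x,y)\in U.
\]
For $z=(x,y)\in U$, let $\pi_z=\delta_z+w\delta_{(x',y)}$, with $w>0$ chosen so that $Q(\pi_z,\rho)=0$. By $(*)$, $Q(\pi_z,\cdot)=0$ on $\Sigma$.

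A function $h\in C^M(Z)$ with $\Delta h=0$ on $U\times U$ is separable on $Z$. So Lemma \ref{lem: approx} gives a finitely supported $\sigma_0\in\Sigma$ on $U$ with $Q(\sigma_0)<0$. Fix $z_0\in U$ and put
\[
\pi=T\pi_{z_0}+\sum_{z\in\spt{\sigma_0}}\pi_z,\qquad \mathcal K=\{\sigma\in\Sigma\,|\,\pi+\sigma\ge0\},\qquad\ell(\sigma)=c_\sigma(z_0),
\]
where $T$ is the total mass of the sum over $\spt{\sigma_0}$.

Let $\epsilon\ge0$. A plan with the marginals of $\pi+\epsilon\delta_{z_0}$ has mass at least $T+\epsilon$ in the column of $z_0$, and mass at most $T$ outside the row of $z_0$. So it has mass at least $\epsilon$ at $z_0$. These plans are therefore exactly $\pi+\epsilon\delta_{z_0}+\sigma$ with $\sigma\in\mathcal K$. Up to a constant, their total cost is
\begin{equation}\label{eqn: tilt}
Q(\sigma)+2\epsilon\,\ell(\sigma).
\end{equation}
Since $\ell(\rho)>0$, $(*)$ applied to $\delta_{z_0}$ shows that \eqref{eqn: tilt} is non-negative where $\ell=0$. In particular $\ell(\sigma_0)\ne0$. Small multiples of $\pm\sigma_0$ lie in $\mathcal K$. So for $\epsilon=0$, the minima of \eqref{eqn: tilt} on $\mathcal K\cap\{\ell\ge0\}$ and on $\mathcal K\cap\{\ell\le0\}$ are both negative.

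If they are different, keep $\epsilon=0$. If they are equal, take a small $\epsilon>0$. This strictly lowers the second minimum, does not lower the first, and leaves both negative. In either case $\pm c(\cdot,z_0)+C$ is a trap, for a suitable sign and constant $C$. This is the desired contradiction.
\end{proof}

\begin{Rmk}
The exceptional marginals in (4) can occur. Let $X=Y$, $a=|x-y|^2$ and $c=-a\otimes a$. The sign condition holds. But a plan on the diagonal has $c_\pi=0$, so it is monotone, and it is not a solution unless it is a point mass.
\end{Rmk}

\begin{Ex}\label{ex: 1d}
Condition \eqref{eqn: rank} cannot be dropped. Let $X=Y=[0,1]$, $a=2-xy$ and $c=a\otimes a-\epsilon e^{z\cdot\zbar}$. For small $\epsilon$ we have $\partial_x\partial_yc_\pi<0$ for every plan $\pi$. So the increasing rearrangement is the only monotone plan, and it is the solution (compare \cite[Theorem 8]{WZ1}). However,
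\[
Q(\rho)=\left(\int a\,d\rho\right)^2-\epsilon\sum_\alpha\frac1{\alpha!}\left(\int z^\alpha d\rho\right)^2
\]
is negative definite on a hyperplane of $\Sigma$.
\end{Ex}

\section{Costs that are not quasi-analytic}\label{sec: sharp}
When bump functions are available, we can place them so that a monotone plan meets at most one. It then suffices to use a quadratic form which is non-negative on vectors with two non-zero entries. Forms that are non-negative on sparse vectors are studied, for other purposes, in \cite{BDMS}.

\begin{Thm}\label{thm: sharp}
Let $M$ be a weight which is not quasi-analytic. There is a symmetric $c\in C^M(Z\times Z)$, which satisfies \eqref{eqn: rank} if $n,m\ge2$, with the following properties.
\begin{enumerate}
\item $Q$ has at most three positive squares on the space of all signed measures, and infinitely many negative squares on $\Sigma$.
\item For all marginals, every monotone plan is a solution.
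\item For all marginals, $V\ge0$ and $D=\sqrt V$, and the supremum is attained.
\end{enumerate}
\end{Thm}
\begin{proof}
We may assume that $0$ is an interior point of $Z$. Let $a(z)=C-\sum_{i\le\min(n,m)}x_iy_i$, with $C$ so large that $a\ge1$. Fix a small $t_0>0$. For $j\ge1$ put $t_j=4^{-j}t_0$ and
\[
U_j=\{(x,y)\,|\,|x-t_je_1|<t_j/100,\ |y+t_je_1|<t_j/100\}\subset Z.
\]
Let $z\in U_i$ and $z'\in U_j$ with $i<j$, and put $\tau=t_i-t_j$. Then $x-x'$ and $y-y'$ lie within $\tau/30$ of $\tau e_1$ and $-\tau e_1$ respectively. Hence
\begin{equation}\label{eqn: anti}
\Delta a(z,z')\ge\tfrac12|x-x'|\,|y-y'|>0.
\end{equation}

Apply Lemma \ref{lem: bump} with $l_k=\min(\delta,M_k/M_{k+1})$. As $\delta\to0$ we have $\sum l_k\to0$. Only finitely many $l_k$ differ from $M_k/M_{k+1}$, so the $k$-th derivative of the bump is bounded by $C_\delta2^kM_{k+1}$. Taking products, translates and small multiples, we obtain non-zero functions $g_j$ supported in $U_j$ such that $|\partial^\alpha g_j|\le2^{-j}R^{|\alpha|}M_{|\alpha|}$, with $R$ independent of $j$. Define $u=\sum_jg_j$, $v=\sum_j2^{-j}g_j$ and
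\[
K=u\otimes u+v\otimes v-\frac1{16}\sum_j4^{-j}g_j\otimes g_j,\qquad c=a\otimes a+\epsilon K,
\]
where $\epsilon>0$ satisfies $\epsilon\sup\|D^2_{xy}K\|<\frac12$. Then $c\in C^M(Z\times Z)$. Since $c(\cdot,0)=a(0)a$, condition \eqref{eqn: rank} holds if $n,m\ge2$.

(1) The bound on the positive squares is clear from the formula. Choose $(x^j,y^j)$ with $g_j(x^j,y^j)\ne0$, and put $\rho_j=(\delta_{x^j}-\delta_0)\otimes(\delta_{y^j}-\delta_0)\in\Sigma$. Then $\int g_i\,d\rho_j\ne0$ exactly when $i=j$. So $Q$ is negative definite on the subspace of $\mathrm{span}\{\rho_j\}$ that annihilates $a$, $u$ and $v$, and this subspace has infinite dimension.

(2) and (3). For $\pi\in\Prob{Z}$ we have $c_\pi=(\int a\,d\pi)\,a+\epsilon K_\pi$. By \eqref{eqn: anti} and the choice of $\epsilon$, we get $\Delta c_\pi(z,z')>0$ whenever $z,z'$ lie in different sets $U_j$. Thus the support of a monotone plan meets at most one $U_j$.

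Let $\rho$ be a linear combination of two monotone plans. Then there are $i<j$ such that $\int g_l\,d\rho=0$ for $l\ne i,j$. Put $s=\int g_i\,d\rho$ and $t=\int g_j\,d\rho$, so that
\[
A=\int u\,d\rho=s+t,\qquad B=\int v\,d\rho=2^{-i}s+2^{-j}t.
\]
Solving for $s,t$ and using $2^{-i}-2^{-j}\ge2^{-i-1}$, we find $s^2,t^2\le8\cdot4^i(A^2+B^2)$. Therefore
\[
Q(\rho)\ge\epsilon\left(A^2+B^2-\frac{4^{-i}s^2+4^{-j}t^2}{16}\right)\ge0.
\]
Since solutions are monotone, $V\ge0$, and Lemma \ref{lem: two solutions} gives (3). If $\pi$ is monotone and $\pi'$ is a solution with the same marginals, then
\[
Q(\pi')=Q(\pi)+2Q(\pi,\pi'-\pi)+Q(\pi'-\pi)\ge Q(\pi),
\]
which gives (2).
\end{proof}

\begin{appendices}

\section{Classical results}
We use the following results without proof.

\begin{Lem}[{\cite[Theorem 5.10]{Villani}}]\label{lem: OT}
Let $a\in C(Z)$. A plan $\pi$ minimizes $\int a\,d\pi$ on $\Pi(\mu,\nu)$ if and only if $\spt{\pi}$ is $a$-cyclically monotone. In that case there are continuous $\phi,\psi$ with $\phi(x)+\psi(y)\le a(x,y)$ on $Z$ and with equality on $\spt{\pi}$.
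\end{Lem}

\begin{Lem}[{Denjoy--Carleman, \cite[Theorem 1.3.8]{Hormander}}]\label{lem: DC}
Let $M$ be quasi-analytic and let $K$ be a convex body. If $h\in C^M(K)$ vanishes at a point together with all its derivatives, then $h\equiv0$.
\end{Lem}
The cited theorem is one-dimensional. One applies it on the segments through the given point.

\begin{Lem}[{\cite[Theorem 1.3.5]{Hormander}}]\label{lem: bump}
Let $l_0\ge l_1\ge\dots>0$ have a finite sum $l$. There is a smooth function $u$ on $\R$, supported in $[0,l]$, such that $\int u=1$ and $|u^{(k)}|\le2^k/(l_0\cdots l_k)$ for all $k$.
\end{Lem}

\begin{Lem}[{Poincar\'e--Miranda, \cite{Kulpa}}]\label{lem: PM}
Let $J\subset\R^I$ be a compact box and let $F:J\to\R^I$ be continuous. Suppose that each $F_k$ is positive on one of the two faces orthogonal to the $k$-th axis and negative on the other. Then $F$ has a zero.
\end{Lem}

\section{Proof of Lemma \ref{lem: approx}}\label{sec: proof lem}
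\begin{proof}
By moderate growth, there is $R\ge1$ such that
\[
|\partial_z^\alpha\partial_{\zbar}^\beta c|\le CR^{|\alpha|+|\beta|}M_{|\alpha|}M_{|\beta|}.
\]
Let $H$ be the Hilbert space of smooth functions on $Z$ with
\[
\|h\|_H^2=\sum_\alpha\frac{\|\partial^\alpha h\|_{L^2(Z)}^2}{\big((2R)^{|\alpha|}M_{|\alpha|}\big)^2}<\infty.
\]
The Sobolev inequality gives $\sup|\partial^\alpha h|\le C\|h\|_H(2R)^{|\alpha|+d}M_{|\alpha|+d}$. So $H\subset C^M(Z)$, and every element of $\mathcal D$ is a bounded functional on $H$. We write $\|\cdot\|_*$ for the dual norm.

Since $\sum_\beta4^{-|\beta|}<\infty$, we have $\|\partial_z^\alpha c(z,\cdot)\|_H\le CR^{|\alpha|}M_{|\alpha|}$. Hence $|\partial^\alpha c_\sigma|\le C\|\sigma\|_*R^{|\alpha|}M_{|\alpha|}$ for $\sigma\in\mathcal D$. Summing over $\alpha$ in the same way gives
\begin{equation}\label{eqn: bounded}
\|c_\sigma\|_H\le C\|\sigma\|_*,\qquad|Q(\sigma',\sigma)|\le C\|\sigma'\|_*\|\sigma\|_*.
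\end{equation}
By assumption, $\rho$ annihilates every $h\in H$ that is annihilated by $\mathcal F$. As $H$ is a Hilbert space, $\rho$ lies in the $\|\cdot\|_*$-closure of $\mathrm{span}\,\mathcal F$. Both conclusions now follow from \eqref{eqn: bounded} and the continuous embedding $H\subset C^2(Z)$.
\end{proof}

\end{appendices}
\end{document}
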